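# Sorting or Sampling: The Learning-Augmented $k$-means Problem with Unknown Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-augmented $k$-means, $m$ points in $\mathbb R^d$ come with predicted labels, and at most an $\alpha$ fraction of each cluster is mislabeled. The known linear-time $(1+O(\alpha))$-approximations take $\alpha$ as input. In practice $\alpha$ is guessed, and checking a guess by computing the clustering cost takes $\Theta(mkd)$ time. In this paper, we ask how much time it really costs not to know $\alpha$. We give a randomized $(1+O(\alpha))$-approximation that is told nothing about $\alpha$ and runs in time $O(md+kd(\log\log m)^2)$. Its ratio is $1+(4.9+o(1))\alpha$ as $\alpha\to0$, whereas the best published ratio with known $\alpha$ is $1+(5+o(1))\alpha$. We also give a near-linear-time reduction that removes the parameter from an existing algorithm and nearly preserves its ratio for every $\alpha<1/2$. Finally, we prove that randomness is necessary. If $\alpha$ is known, deterministic linear time suffices. If it is unknown, deterministic algebraic computation trees need depth $\Omega(m\log m)$ already in the plane, where this bound is tight.

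## 1 INTRODUCTION

The $k$-means problem asks for $k$ centers minimizing the sum of squared distances from the data points to their nearest centers. To get around its hardness of approximation, Ergun et al. (2021) supplied the algorithm with predicted labels of error rate $\alpha$. They obtained ratio $1+20\alpha$ in time $O(md\log m)$, under restrictions on $\alpha$ and the cluster sizes. Nguyen et al. (2022) improved the ratio and covered all $\alpha<1/2$. Both algorithms sort. Huang et al. (2025) identified sorting as the bottleneck and replaced it by sampling, reaching time linear in $m$. Cheng et al. (2026) developed the sampling approach further for $k$-median.

All these guarantees are in terms of an error bound handed to the algorithm. The experiments therefore try several values and keep the cheapest solution (Huang et al. try fifteen). Computing a cost compares every point with every center, so the complete procedure takes $\Omega(mkd)$ time. Estimating the cost is not an immediate remedy, since the required relative precision is the unknown $\alpha$ itself.

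The difficulty appears in a single predicted cluster consisting of $b$ coincident points and one distant point. If all labels are right, ignoring the distant point loses a factor $1+1/b$. If that point lies on top of another cluster, the optimum may be zero, and giving it any weight loses an unbounded factor. With essentially this example, Jain et al. (2022) showed that robust mean estimation cannot adapt when both the corruption level and the variance are unknown. An algorithm must therefore compare different predicted clusters with each other, which the algorithms above do only when they compute the cost. We ask whether this comparison fits in linear time.

### 1.1 OUR CONTRIBUTION

We start from a deterministic $O(md)$-time algorithm, called Clipping, which shows that neither sorting nor sampling is needed when $\alpha$ is known (Theorem 1). Our main algorithm, Adaptive-Clipping, chooses the clipping level by comparing only $O((\log\log m)^2)$ sampled points with the other clusters (Theorem 2). It returns an optimal solution on perfect labels and needs no assumption on cluster sizes or aspect ratio.

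The hidden constants in Theorem 2 are large, so its coefficient $4.9$ improves on $5$ only for very small $\alpha$. To obtain an explicit ratio on the whole range, we give a reduction called Adaptive-Selection (Theorem 3). Applied to the algorithm of Nguyen et al., it attains the ratio of Huang et al.'s Fast-Sampling in near-linear time, without knowing $\alpha$.

Lastly, we show that the sorting barrier discussed by Huang et al. becomes a lower bound for the problem itself when $\alpha$ is unknown (Theorem 4). On planar instances with predicted clusters of bounded size, the complexity is $\Theta(m)$ given either $\alpha$ or randomness, and $\Theta(m\log m)$ given neither.

Table 1 compares the results. There, $\rho(\alpha)=\frac{5\alpha-2\alpha^2}{(1-\alpha)(1-2\alpha)}$, $\phi(\alpha)=\frac{\alpha}{1-2\alpha}$, and $\tilde O$ hides polylogarithmic factors.

Table 1: Learning-augmented $k$-means algorithms

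| Method | Needs $\alpha$ | Ratio | Range of $\alpha$ | Time |
|---|---|---|---|---|
| Nguyen et al. | yes | $1+\rho(\alpha)$ | $[0,1/2)$ | $O(md\log m)$ |
| Fast-Sampling (Huang et al.) | yes | $1+\rho(\alpha)+\epsilon\phi(\alpha)$ | $[0,1/2)$ | $O(\epsilon^{-1}md\log(kd))$ |
| Fast-Estimation (Huang et al.) | yes | $1+(14+O(\epsilon+\alpha))\alpha$ for small $\alpha$ | $(0,1/3-\epsilon)$ | $O(md)+\tilde O(\epsilon^{-5}kd/\alpha)$ |
| Nguyen et al., with geometric guesses | no | $1+\rho(\alpha)+\epsilon\phi(\alpha)$ | $[0,1/2)$ | $\tilde O(\epsilon^{-1}mkd)$ |
| Adaptive-Clipping (ours) | no | $1+4.9\alpha+O(\sqrt\alpha\,\phi(\alpha))$ | $[0,1/2)$ | $O(md+kd(\log\log m)^2)$ |
| Adaptive-Selection (ours) | no | $1+\rho(\alpha)+\epsilon\phi(\alpha)$ | $[0,1/2)$ | $\tilde O(\epsilon^{-4}md)$ |

## 2 PRELIMINARIES

Let $P\subset\mathbb R^d$ be a multiset of $m$ points. We write $\delta$ for Euclidean distance, $\delta^2(X,C)=\sum_{x\in X}\min_{c\in C}\delta^2(x,c)$ for clustering cost, $\overline X$ for the mean of $X$, and $t_+=\max\{t,0\}$.

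**Learning-Augmented $k$-means with Unknown Error Rate.** The input is a partition $(P_1,\dots,P_k)$ of $P$ into nonempty sets. Fix an optimal partition $(P_1^*,\dots,P_k^*)$ with means $C^*=(c_1^*,\dots,c_k^*)$ and cost $\mathrm{OPT}$. Put $m_i=|P_i|$, $n_i=|P_i^*|$, $m_{\max}=\max_i m_i$ and $Q_i=P_i\cap P_i^*$. The error rate is the least $\alpha$ with $|Q_i|\ge(1-\alpha)\max\{m_i,n_i\}$ for all $i$. We assume $\alpha<1/2$.

Let $A_i=P_i\setminus Q_i$ and $B_i=P_i^*\setminus Q_i$, so that $|A_i|\le\alpha m_i$ and $|B_i|\le\alpha n_i\le\alpha m_i/(1-\alpha)$. Let $Q=\bigcup_iQ_i$, and let $M=P\setminus Q$ be the set of mislabeled points. If $\alpha>0$, then some $A_i$ is nonempty, so $\alpha\ge1/m_{\max}$. Put $q_i=\delta^2(Q_i,c_i^*)$ and $\eta_i=\delta^2(B_i,c_i^*)$. Their sums $q$ and $\eta$ satisfy $q+\eta=\mathrm{OPT}$.

The following identity is standard.

**Lemma 1** $\ \delta^2(X,c)=\delta^2(X,\overline X)+|X|\,\delta^2(c,\overline X)$.

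For $k$-tuples of centers, define $\|C-C'\|^2=\sum_im_i\delta^2(c_i,c_i')$ and $E(C)=\sum_in_i\delta^2(c_i,c_i^*)$. Then
$$\delta^2(P,C)\le\sum_i\delta^2(P_i^*,c_i)=\mathrm{OPT}+E(C),\qquad(1-\alpha)E(C)\le\|C-C^*\|^2\le\frac{E(C)}{1-\alpha}.\tag{1}$$

Sections 3 and 4 apply only arithmetic, square roots and comparisons to the coordinates. Randomized algorithms may draw uniform numbers from $[0,1]$.

## 3 THE CLIPPING ALGORITHM

The idea is to pull distant points towards a rough center before averaging. This is Winsorization, a classical device of robust statistics (Huber, 1964; Lugosi & Mendelson, 2021). All proofs are in the Appendix.

Let $z_i$ be a coordinate-wise median of $P_i$, let $Z=(z_1,\dots,z_k)$, and put $r(x)=\delta(x,z_i)$ for $x\in P_i$. For $0\le\beta<1$, let $R_i(\beta)$ be the $(\lfloor\beta m_i\rfloor+1)$-th largest value of $r$ on $P_i$. Thus at most $\beta m_i$ points have $r>R_i(\beta)$, and more than $\beta m_i$ have $r\ge R_i(\beta)$. For $\beta\ge1$, put $R_i(\beta)=0$.

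---
**Algorithm 1** Clipping

**Input:** A partition $(P_1,\dots,P_k)$ and a level $\beta\ge0$. **Output:** $k$ centers.

1. For each $i$, compute $z_i$ and $R_i(\beta)$.
2. Replace each $x\in P_i$ by the nearest point $\tilde x$ of the ball with center $z_i$ and radius $R_i(\beta)$.
3. **return** $C_\beta=(c_1,\dots,c_k)$, where $c_i=\frac1{m_i}\sum_{x\in P_i}\tilde x$.
---

We first bound the medians and the radii.

**Lemma 2** *We have $\|Z-C^*\|^2\le2q/(1-2\alpha)$. If $\alpha<\gamma\le1/2$, then $\sum_im_iR_i(\gamma)^2\le4q/(\gamma-\alpha)$.*

For $x\in P_i$, let $w_\beta(x)=\min\{r(x),R_i(\beta)\}^2$ be its clipped cost, and let $W_\beta=\sum_{x\in P}w_\beta(x)$. The next lemma also covers levels far below $\alpha$. Such a level is safe as long as the mislabeled points have small clipped cost.

**Lemma 3** *(a) If $2\alpha\le\beta<1$, then*
$$\|C_\beta-C^*\|\le\Big(\sqrt{\beta+\tfrac{\alpha}{1-\alpha}}+(\alpha+\beta)\sqrt{\tfrac2{1-2\alpha}}\Big)\sqrt{\mathrm{OPT}}.$$
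*(b) If $\beta\le2\alpha$, put $f=\sum_{x\in M}w_\beta(x)$ and $\tau=\sum_{x\in Q}(r(x)^2-w_\beta(x))$. Then*
$$\|C_\beta-C^*\|\le\sqrt{\alpha(f+2\tau)}+\sqrt{\tfrac{\alpha\eta}{1-\alpha}}+\alpha\|Z-C^*\|.$$

Taking $\beta=2\alpha$ in (a), and using (1) and linear-time selection (Blum et al., 1973), gives the following result.

**Theorem 1** *Given $\alpha$, Algorithm 1 deterministically finds a $(1+3\alpha+O(\sqrt\alpha\,\phi(\alpha)))$-approximation in time $O(md)$.*

## 4 THE ADAPTIVE-CLIPPING ALGORITHM

We do not try to estimate $\alpha$. Instead, we test each level $\beta$ in such a way that both outcomes are useful. For small $\alpha$, rejection proves $\beta=O(\alpha)$, and acceptance proves $W_\beta=O(\mathrm{OPT})$. An accepted level just above a rejected one has both properties. Binary search finds such a pair even though the test is not monotone in $\beta$.

The test needs evidence that a point is mislabeled. Being closer to another median is not enough, because medians may be far from the optimal centers. The next lemma limits how much closer a correctly labeled point can be. It uses a version for sets of Hartigan's reassignment criterion (see Telgarsky & Vattani, 2010).

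**Lemma 4** *Let $0\le\kappa<1$, and let $S_i\subseteq P_i^*$ satisfy $|S_i|\ge(1-\kappa^2)n_i$ for all $i$. Then $\delta(x,\overline{S_i})\le\big(\frac{1+\kappa}{1-\kappa}\big)^2\delta(x,\overline{S_j})$ for all $i,j$ and all $x\in P_i^*$.*

For $x\in P_i$, define
$$h_{\gamma,\lambda}(x)=R_i(\gamma)+\lambda\min_j\big(\delta(x,z_j)+R_j(\gamma)\big),\qquad h(x)=\min\{h_{1/2,\,35}(x),\ h_{10^{-5},\,1.02}(x)\}.$$
The first term of $h$ handles error rates up to $1/2$, and the second gives the constant $4.9$. One value of $h$ takes $O(kd)$ time. Put $\alpha_0=10^{-6}$.

**Lemma 5** *We have $\sum_{x\in P}h(x)^2=O(\mathrm{OPT}/(1-2\alpha))$. If $\alpha\le\alpha_0$, then $r(x)\le h(x)$ for all $x\in Q$, and $\sum_{x\in M}h(x)^2\le1.02^2\eta+O(\sqrt\alpha)\mathrm{OPT}$.*

The test estimates the fraction of the clipped cost that exceeds this allowance:
$$p(\beta)=\frac1{W_\beta}\sum_{x\in P}\big(w_\beta(x)-h(x)^2\big)_+,$$
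with $p(\beta)=0$ if $W_\beta=0$.

---
**Algorithm 2** Adaptive-Clipping

**Input:** A partition $(P_1,\dots,P_k)$. **Output:** $k$ centers.

1. Let $\beta_0=0$ and $\beta_l=(13/12)^{l-1}/m_{\max}$ for $l\ge1$. Let $L$ be least with $\beta_L\ge1$. Set $\ell=\lceil\log_2(L+1)\rceil$, $lo=-1$ and $hi=L$.
2. **while** $hi-lo>1$ **do**
3. &emsp;Set $l=\lfloor(lo+hi)/2\rfloor$ and $\beta=\beta_l$.
4. &emsp;Draw $\Theta(\log(2\ell))$ independent points with probabilities $w_\beta(x)/W_\beta$. Let $\hat p$ be their average of $(1-h(x)^2/w_\beta(x))_+$. If $W_\beta=0$, set $\hat p=0$.
5. &emsp;If $\hat p\le0.282$, set $hi=l$. Otherwise set $lo=l$.
6. **return** $C_{\beta_{hi}}$.
---

The following two lemmas interpret rejection and acceptance.

**Lemma 6** *If $\alpha\le\alpha_0$ and $\beta>0$, then $p(\beta)\le\alpha/\beta$. If $\alpha=0$, then also $p(0)=0$.*

**Lemma 7** *Suppose $p(\beta)\le2/7$. Then $E(C_\beta)=O(\mathrm{OPT}/(1-2\alpha))$. If moreover $\alpha\le\alpha_0$ and $\beta\le3.9\alpha$, then $E(C_\beta)\le(4.9\alpha+O(\alpha^{3/2}))\mathrm{OPT}$.*

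Together they give our main result.

**Theorem 2** *For every error rate $\alpha\in[0,1/2)$, with probability at least $0.99$, the output $C$ of Algorithm 2 satisfies*
$$\delta^2(P,C)\le\mathrm{OPT}+E(C)\le\Big(1+4.9\alpha+O\Big(\frac{\alpha^{3/2}}{1-2\alpha}\Big)\Big)\mathrm{OPT}.$$
*The running time is $O(md+kd\,\ell\log(2\ell))$, where $\ell=O(\log\log(4m_{\max}))$.*

## 5 THE ADAPTIVE-SELECTION ALGORITHM

We now remove the parameter from a given deterministic algorithm $\mathcal A$ that takes a guess $\beta$ and runs in time $T$. We assume
$$E(\mathcal A(\beta))\le g(\phi(\beta))\,\mathrm{OPT}\quad\text{whenever }\alpha\le\beta<1/2,\tag{2}$$
where $g$ is a fixed nondecreasing Lipschitz function with $g(0)=0$. Nguyen et al. (2022, Section 2) prove $E(\mathcal A(\beta))\le\rho(\beta)\mathrm{OPT}$ for their algorithm. This is (2) with $g(t)=8t-3t/(1+t)$.

We compare candidates along a geometric scale of guesses, in the spirit of Lepskii (1990), and sample points in proportion to their cost, as in coreset constructions (Feldman & Langberg, 2011). Two facts remove the factor $k$. A cluster with fewer than $1/(2\alpha)$ points has no errors, so only $O(\beta m)$ centers matter at guess $\beta\ge\alpha$. Also, a cost *difference* can be estimated to relative precision $\beta$ from about $1/\beta$ samples rather than $1/\beta^2$. The product of these two numbers is $O(m)$.

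For $x\in P_i$, define
$$D_\beta(x,C)=\min\{\delta(x,c_j):j=i\text{ or }m_j\ge1/(2\beta)\},\qquad F_\beta(C)=\sum_{x\in P}D_\beta(x,C)^2.$$
The value $F_\beta(C)$ is at least $\delta^2(P,C)$ and is nonincreasing in $\beta$.

**Lemma 8** *If $\beta\ge\alpha$ and $\beta>0$, then every $C$ satisfies $F_\beta(C)\le\mathrm{OPT}+E(C)$ and $\sum_x\big(D_\beta(x,C)-\delta(x,C^*)\big)^2\le4E(C)$.*

The sampling weights come from rough nearest neighbors. For $n$ points in dimension $s$, Chan (1998) gives $O(s^{3/2})$-approximate nearest neighbors with preprocessing time $O(s^2n\log n)$ and query time $O(s^2\log n)$. In this section we allow the integer operations that his structure uses. After a Johnson–Lindenstrauss projection, it overestimates all squared distances from $P$ to a given set of at most $m$ centers by a factor at most $\Gamma=O(\log^3(m/\epsilon))$, in time $\tilde O(md)$. We choose the projection dimension so that all calls below succeed together with probability $0.99$.

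---
**Algorithm 3** Adaptive-Selection

**Input:** A partition, an algorithm $\mathcal A$, and $\epsilon\in(0,1]$. **Output:** $k$ centers.

1. Let $C=C^0$ be the output of Algorithm 2. Compute $V$ with $\delta^2(P,C^0)\le V\le\Gamma\delta^2(P,C^0)$. Let $K$ be a large constant and $J=\lceil\log_{1+\epsilon}m^2\rceil+1$.
2. **for** $t=(1+\epsilon)^l/m$, $l=0,\dots,J-1$ **do**
3. &emsp;Set $\beta=\phi^{-1}(t)=t/(1+2t)$ and $C'=\mathcal A(\beta)$. Skip the round if $\|C'-C^0\|^2>KtV$.
4. &emsp;Write $D(x)=D_\beta(x,C)$ and $D'(x)=D_\beta(x,C')$. Compute weights $v(x)$ with $D^2+D'^2\le v\le\Gamma(D^2+D'^2)$, and their sum $U$. Skip the round if $U=0$.
5. &emsp;Draw $\Theta(\Gamma^3J/(\epsilon^2\beta))$ independent points with probabilities $v(x)/U$. Let $\hat\Delta$ be their average of $U(D(x)^2-D'(x)^2)/v(x)$.
6. &emsp;If $\hat\Delta>\epsilon\beta U/(8\Gamma)$, set $C=C'$.
7. **return** $C$.
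---

**Lemma 9** *Suppose that Algorithm 2 and the nearest neighbor calls succeed. With probability at least $0.99$, every round with $\beta\ge\alpha$ that reaches step 5 has $|\hat\Delta-(F_\beta(C)-F_\beta(C'))|\le\epsilon\beta U/(8\Gamma)$.*

**Theorem 3** *Assume (2). For every $\alpha\in[0,1/2)$, with probability at least $0.9$, Algorithm 3 returns a $\big(1+g(\phi(\alpha))+O(\epsilon\phi(\alpha))\big)$-approximation. It runs in time $\tilde O(\epsilon^{-1}T+\epsilon^{-4}md)$.*

Rescaling $\epsilon$ gives the last row of Table 1.

## 6 A LOWER BOUND FOR DETERMINISTIC ALGORITHMS

We work with algebraic computation trees, which perform arithmetic, square roots and sign tests. Ben-Or (1983) proved that a tree accepting a subset of $\mathbb R^n$ with $N$ connected components has depth $\Omega(\log N)-O(n)$. This does not apply directly. An approximation algorithm may overlook many mislabeled points, so the inputs on which it trusts the labels need not form many components. We show that they do inside a suitable affine subspace.

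Fix an integer $b\ge16$, and call $b$ coincident points a *heavy site*. For $s=1,\dots,n$, let $I_s=[100s-2,100s+2]$. Given $y\in\mathbb R^n$, form a planar instance with $k=3n$ and $m=(3b+1)n$ from the following predicted clusters:

- $2n$ *anchors*, each a single heavy site at $(100s\pm2,0)$;
- for each $i$, a heavy site at $(y_i,1)$ together with one *light point* at $(y_i,0)$.

For a permutation $\sigma$, let $\mathcal B_\sigma=\prod_iI_{\sigma(i)}$. Call a center *high* if its second coordinate exceeds $1-\frac1{2(b+1)}$.

**Lemma 10** *Let $y\in\mathcal B_\sigma$, and let $t_i\le1$ be the distance from the $i$-th light point to the nearest heavy site.*

*(a) We have $\mathrm{OPT}=\frac b{b+1}\sum_it_i^2$, and the error rate is at most $\frac1{b+1}$.*

*(b) If $y$ is the midpoint of $\mathcal B_\sigma$, the error rate is $0$, and every $(1+\frac1{8b})$-approximation has at most $n/2$ high centers.*

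*(c) Every solution with at most $n/2$ high centers costs at least $\frac{nb}{8(b+1)^2}$.*

**Theorem 4** *Fix $b\ge16$ and $\Lambda\ge1$. Suppose that a deterministic algebraic computation tree for planar instances of these sizes has ratio $1+\frac1{8b}$ when the error rate is $0$, and ratio $\Lambda$ when it is at most $\frac1{b+1}$. Then its depth is $\Omega(m\log m)$.*

The hard instances have $k=\Theta(m)$ and $m_{\max}=b+1$, so Theorems 1 and 2 both take $O(m)$ time on them. The lower bound is tight in the plane. Two additively weighted Voronoi diagrams (Fortune, 1987) and point location (Edelsbrunner et al., 1986) give all values $h(x)$ in time $O(m\log m)$. Algorithm 2 can then compute each $p(\beta)$ exactly in time $O(m)$.

## 7 CONCLUSION

The error rate can be dropped from the input of learning-augmented $k$-means at almost no cost in time or ratio, provided that the algorithm may sample. Deterministic algorithms must in general pay the cost of sorting. It remains open whether the reduction of Theorem 3 can run in linear time, and what the deterministic complexity is in high dimension.

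## A APPENDIX

### A.1 MISSING PROOFS IN SECTION 3

**Proof of Lemma 2.** Fix a cluster and a coordinate, and suppose by symmetry that $z_i\ge c_i^*$ in this coordinate. At least $m_i/2-|A_i|\ge(1/2-\alpha)m_i$ points of $Q_i$ are at least $z_i$ there. Summing over coordinates gives $(1/2-\alpha)m_i\delta^2(z_i,c_i^*)\le q_i$, which proves the first claim.

More than $(\gamma-\alpha)m_i$ points of $Q_i$ have $r\ge R_i(\gamma)$. One of them lies within $\sqrt{q_i/((\gamma-\alpha)m_i)}$ of $c_i^*$, and so does $z_i$. Hence $R_i(\gamma)$ is at most twice this distance. $\square$

**Proof of Lemma 3.** Write $R=R_i(\beta)$ and $w=w_\beta$. Since $c_i^*=\overline{P_i^*}$, Cauchy–Schwarz gives
$$\Big|\sum_{x\in Q_i}(x-c_i^*)\Big|=\Big|\sum_{x\in B_i}(x-c_i^*)\Big|\le\sqrt{\frac{\alpha m_i\eta_i}{1-\alpha}}.\tag{3}$$
We have $m_i(c_i-c_i^*)=\sum_{A_i}(\tilde x-c_i^*)+\sum_{Q_i}(\tilde x-x)+\sum_{Q_i}(x-c_i^*)$. Therefore
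$$m_i\delta(c_i,c_i^*)\le X_i+\alpha m_i\delta(z_i,c_i^*)+\sqrt{\frac{\alpha m_i\eta_i}{1-\alpha}},\qquad X_i=\sum_{A_i}\sqrt w+\sum_{Q_i}(r-R)_+.\tag{4}$$

(a) More than $\beta m_i\ge2|A_i|$ points of $P_i$ have $r\ge R$. So there is a set $T_i\subseteq\{x\in Q_i:r(x)\ge R\}$ with $|A_i|\le|T_i|\le\beta m_i$ that contains every point of $Q_i$ with $r>R$. Then
$$X_i\le|T_i|R+\sum_{T_i}(r-R)=\sum_{T_i}r\le\sqrt{\beta m_iq_i}+\beta m_i\delta(z_i,c_i^*).$$
Divide (4) by $\sqrt{m_i}$ and apply Minkowski's inequality over $i$. This gives
$$\|C_\beta-C^*\|\le\sqrt{\beta q}+\sqrt{\alpha\eta/(1-\alpha)}+(\alpha+\beta)\|Z-C^*\|.$$
Cauchy–Schwarz and Lemma 2 finish the proof of (a).

(b) The first sum in $X_i$ has at most $\alpha m_i$ terms, each at most $R$. The second has at most $2\alpha m_i$ nonzero terms. Expanding the square,
$$X_i^2\le\alpha m_i\Big(\sum_{A_i}w+2R\sum_{Q_i}(r-R)_++2\sum_{Q_i}(r-R)_+^2\Big)\le\alpha m_i\Big(\sum_{A_i}w+2\sum_{Q_i}(r^2-w)\Big),$$
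where the last step uses $r^2-w=(r-R)_+^2+2R(r-R)_+$. Now apply Minkowski's inequality to (4) as before. $\square$

### A.2 MISSING PROOFS IN SECTION 4

**Proof of Lemma 4.** Assume $i\ne j$, and write $s_i=\overline{S_i}$. We first show that
$$\delta(s_j,c_j^*)\le\kappa\,\delta(s_j,c_i^*).\tag{5}$$
Let $a=|S_j|/n_j$. If $a=1$, the left side is zero. Otherwise, by Lemma 1, serving $S_j$ and $P_j^*\setminus S_j$ by their own means saves $|S_j|\delta^2(s_j,c_j^*)/(1-a)$. Serving $S_j$ by $c_i^*$ instead of $s_j$ then adds $|S_j|\delta^2(s_j,c_i^*)$ and leaves $k$ centers. By optimality the saving is at most the addition. Since $1-a\le\kappa^2$, (5) follows.

Let $u=\delta(x,c_j^*)$. Optimality also gives $\delta(x,c_i^*)\le u$. By (5) and its counterpart with $i,j$ exchanged,
$$u\le\delta(x,s_j)+\kappa\big(\delta(x,s_j)+u\big),\qquad\delta(x,s_i)\le u+\kappa\big(\delta(x,s_i)+u\big).$$
Rearranging and combining these inequalities proves the lemma. $\square$

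**Proof of Lemma 5.** For $x\in P_i\cap P_j^*$,
$$h_{\gamma,\lambda}(x)\le\lambda\delta(x,c_j^*)+\big[R_i(\gamma)+\lambda\delta(z_j,c_j^*)+\lambda R_j(\gamma)\big].$$
Take $\gamma=1/2$, square, and sum over $P$. Lemma 2 and $n_j\le2m_j$ give the first claim.

Now let $\alpha\le\alpha_0$, and take $\gamma=10^{-5}$. In a sum over $M$, each $i$ occurs at most $\alpha m_i$ times and each $j$ at most $2\alpha m_j$ times. By Lemma 2, the squared brackets sum to $O(\alpha)\mathrm{OPT}$. Hence $(\sum_Mh^2)^{1/2}\le1.02\sqrt\eta+O(\sqrt{\alpha\,\mathrm{OPT}})$, which gives the last claim.

For the remaining claim, take either pair $(\gamma,\lambda)$ and let $S_i=\{x\in Q_i:r(x)\le R_i(\gamma)\}$. Then $|P_i^*\setminus S_i|\le(\alpha+\frac\gamma{1-\alpha})n_i$. So Lemma 4 applies with $\kappa=0.71$ for $\gamma=1/2$, and with $\kappa=0.004$ for $\gamma=10^{-5}$. In both cases $(\frac{1+\kappa}{1-\kappa})^2\le\lambda$. By convexity, $\delta(\overline{S_i},z_i)\le R_i(\gamma)$. Thus, for $x\in Q_i$ and every $j$,
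$$r(x)\le R_i(\gamma)+\lambda\delta(x,\overline{S_j})\le R_i(\gamma)+\lambda\big(\delta(x,z_j)+R_j(\gamma)\big).\qquad\square$$

**Proof of Lemma 6.** By Lemma 5, only points of $M$ contribute to $p(\beta)$. So its numerator is at most $\alpha\sum_im_iR_i(\beta)^2$. The definition of $R_i(\beta)$ gives $W_\beta\ge\beta\sum_im_iR_i(\beta)^2$. $\square$

**Proof of Lemma 7.** Write $w=w_\beta$. The hypothesis says that
$$W_\beta\le1.4\sum_{P}\min\{w,h^2\}.\tag{6}$$
By convexity, $\|C_\beta-Z\|^2\le W_\beta$. The first claim now follows from (1), (6) and Lemmas 2 and 5.

For the second claim, Lemma 3(a) handles $2\alpha\le\beta\le3.9\alpha$, so assume $\beta<2\alpha$. Below, $\xi$ denotes terms of size $O(\sqrt\alpha)\mathrm{OPT}$. Expanding squares and using (3) and Lemma 2,
$$\sum_Qr^2\le q+\|Z-C^*\|^2+2\sqrt{\tfrac{\alpha\eta}{1-\alpha}}\,\|Z-C^*\|\le3q+\xi.$$
At most $\beta m_i$ points of $Q_i$ contribute to $\tau$, each at most $r^2$. Hence $\tau\le(\sqrt q+\sqrt\beta\|Z-C^*\|)^2\le q+\xi$.

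Since $W_\beta=f+\sum_Qw$, inequality (6) gives $f\le0.4\sum_Qw+1.4\sum_Mh^2$. Using $\sum_Qw=\sum_Qr^2-\tau$ and Lemma 5, we get
$$f+2\tau\le0.4\sum_Qr^2+1.6\tau+1.4\sum_Mh^2\le2.8q+1.46\eta+\xi.$$
Finally, apply Lemma 3(b) and the inequality $(a+a')^2\le\frac74a^2+\frac73a'^2$:
$$\|C_\beta-C^*\|^2\le\alpha\Big(\tfrac74(2.8q+1.46\eta)+\tfrac73\eta+\xi\Big)\le\alpha(4.9\,\mathrm{OPT}+\xi).$$
The claim follows from (1). $\square$

**Proof of Theorem 2.** Each sample lies in $[0,1]$ and has mean $p(\beta)$. There are at most $\ell$ tests. By Hoeffding's inequality, with probability $0.99$ they all have $|\hat p-p(\beta)|\le0.003$. Assume this, and let $l$ be the final value of $hi$. Then $p(\beta_l)\le2/7$. This includes the case $l=L$, where $W_{\beta_L}=0$.

If $\alpha>\alpha_0$, the first claim of Lemma 7 gives the stated bound, because $\alpha_0$ is an absolute constant. Otherwise it suffices to show $\beta_l\le3.9\alpha$. This is clear for $l=0$. For $l\ge1$, level $l-1$ was rejected, so $p(\beta_{l-1})>1/3.6$, and Lemma 6 gives $\alpha>0$. If $l=1$, then $\beta_1=1/m_{\max}\le\alpha$. If $l\ge2$, then Lemma 6 gives $\beta_{l-1}<3.6\alpha$, so $\beta_l<3.9\alpha$.

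For the running time, the medians, the values $r(x)$, the radii used by $h$ and the final clipping take $O(md)$. To sample quickly, store each $P_i$ in an array and let $t_l=\lfloor\beta_lm_i\rfloor+1$. For $l=L-1,L-2,\dots$, use selection within the previous prefix to move the $t_l$ farthest points to the front, and record $R_i(\beta_l)$. Stop when $t_l=1$, since all lower levels have the same radius. Before that point $t_l\le2\beta_lm_i$, so the total work is $O(m_i)$. Then compute prefix sums of $r^2$ along the array.

At level $l$, the first $t_l$ entries have weight $R_i(\beta_l)^2$ and the others have weight $r^2$. Every cumulative weight is therefore available in constant time, and a sample can be drawn in time $O(k+\log m_{\max})$. Evaluating $h$ takes $O(kd)$, and there are $O(\ell\log(2\ell))$ samples. $\square$

### A.3 MISSING PROOFS IN SECTION 5

**Proof of Lemma 8.** If $B_j\ne\emptyset$, then $1\le\alpha n_j\le2\beta m_j$. So for every $x\in P_j^*$, the index $j$ is allowed in $D_\beta(x,C)$. Put $a(x)=\delta(x,c_j)$. Then $D_\beta\le a$ and $\sum a^2=\mathrm{OPT}+E(C)$, which proves the first claim.

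By optimality, $F_\beta(C)\ge\mathrm{OPT}$. Hence $\sum(a-D_\beta)^2\le\sum(a^2-D_\beta^2)\le E(C)$. The triangle inequality gives $\sum(a(x)-\delta(x,C^*))^2\le E(C)$. Minkowski's inequality combines these into the second claim. $\square$

**Proof of Lemma 9.** Let $H=\sum_x(D(x)-D'(x))^2$. We claim that $H=O(\Gamma\beta)U$. For $\beta\ge1/4$, this follows from $H\le U$.

For $\alpha\le\beta<1/4$, Theorem 2 gives $E(C^0)=O(\beta)\mathrm{OPT}$, and so $V=O(\Gamma)\mathrm{OPT}$. Since $t$ increases, step 3 ensures that $\|C-C^0\|^2$ and $\|C'-C^0\|^2$ are both at most $KtV\le2K\beta V$, whatever happened in earlier rounds. Thus $E(C)$ and $E(C')$ are $O(\Gamma\beta)\mathrm{OPT}$. Lemma 8 gives $H\le8(E(C)+E(C'))$, and $\mathrm{OPT}\le U$ proves the claim.

One sample has mean $F_\beta(C)-F_\beta(C')$ and second moment
$$U\sum_{v(x)>0}\frac{(D-D')^2(D+D')^2}{v}\le2UH=O(\Gamma\beta)U^2.$$
By Chebyshev's inequality, the sample size of step 5 makes a round fail with probability at most $0.01/J$. $\square$

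**Proof of Theorem 3.** Assume that the hypotheses and the conclusion of Lemma 9 hold, which happens with probability at least $0.9$. Consider a round with $\beta\ge\alpha$ that passes step 3. If $C$ is replaced, then $F_\beta(C')<F_\beta(C)$. If it is kept, then
$$F_\beta(C)-F_\beta(C')\le\frac{\epsilon\beta U}{4\Gamma}\le\frac{\epsilon\beta}4\big(F_\beta(C)+F_\beta(C')\big),$$
so $F_\beta(C)\le(1+\epsilon\beta)F_\beta(C')$.

If $\alpha=0$, then $F_\beta(C^0)=\mathrm{OPT}$, and $C^0$ is never replaced. Otherwise $\alpha$ is a fraction with denominator at most $m$, so $1/m\le\phi(\alpha)\le m$. The first round with $\beta\ge\alpha$ thus exists and has $t\le(1+\epsilon)\phi(\alpha)$. It passes step 3 for large $K$, because
$$\|C'-C^0\|^2\le4\big(E(C')+E(C^0)\big)=O(t)\mathrm{OPT}$$
and $\mathrm{OPT}\le V$. After this round, Lemma 8 and (2) give
$$F_\beta(C)\le(1+\epsilon\beta)(1+g(t))\mathrm{OPT}\le\big(1+g(\phi(\alpha))+O(\epsilon\phi(\alpha))\big)\mathrm{OPT},$$
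where we used $\beta\le\min\{t,1\}$ and the Lipschitz property. From then on, neither increasing $\beta$ nor replacing $C$ increases $F_\beta(C)$. Since $\delta^2(P,C)\le F_\beta(C)$, the ratio follows.

There are $J=O(\epsilon^{-1}\log m)$ rounds. Each sampled point is compared with $O(\beta m+1)$ centers, and $1/\beta\le m+2$. So a round takes time $T+\tilde O(J\epsilon^{-2}md)$. $\square$

### A.4 MISSING PROOFS IN SECTION 6

**Proof of Lemma 10.** Cut the plane into $n$ vertical strips midway between consecutive intervals. Each strip holds three heavy sites at mutual distance at least $1$, and one light point. A point served from another strip pays at least $48^2$.

Fix a solution and a strip. Let $u$ be the cost of its points, $j$ its number of centers, $a$ its number of high centers, and $t$ the value $t_i$ of its light point. We claim that
$$u+2(j-3)\ge\frac b{b+1}t^2+\frac{\chi a}{4(b+1)},\tag{7}$$
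where $\chi=1$ if $y$ is the midpoint of $\mathcal B_\sigma$, and $\chi=0$ otherwise.

The right side is at most $1+j/4$. This settles the case $j\ge4$, and the case $j=3$ with $u\ge2$. If $j\le2$, then two heavy sites share a center or one is served from outside. Hence $u\ge b/2\ge8$, and (7) holds.

It remains to treat $j=3$ and $u<2$. The three heavy sites are then served by three distinct centers of the strip, each within distance $\sqrt{2/b}<1/2$. The light point shares a center $c$ with one site, at distance $t'\ge t$ from it. By Lemma 1, these $b+1$ points pay $\frac b{b+1}t'^2+(b+1)\delta^2(c,o)$, where $o$ is their mean. This proves (7) for $\chi=0$.

If $\chi=1$, the anchors are at distance $2$ from the light point, so $u<2$ forces it to share with the upper site. Then $o$ has height $1-\frac1{b+1}$. Only $c$ can be high, and if it is, then $(b+1)\delta^2(c,o)\ge\frac1{4(b+1)}$. This proves (7).

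Sum (7) over the strips and use $\sum(j-3)\le0$. The resulting bound $\frac b{b+1}\sum t_i^2$ is attained by joining each light point to its nearest heavy site. That partition has error rate at most $\frac1{b+1}$, which gives (a). At the midpoint it is the predicted partition, and each high center adds at least $\frac1{4(b+1)}$ to the cost. The allowed excess is $\frac n{8(b+1)}$, which gives (b). For (c), at least $n/2$ strips have no high center, and in each of them the upper site pays at least $\frac b{4(b+1)^2}$. $\square$

**Proof of Theorem 4.** Let the tree have depth $T$. Build a tree on inputs $y\in\mathbb R^n$ that forms the instance, runs the given tree, and accepts if at most $n/2$ output centers are high. It rejects if an operation would be undefined. Its depth is $O(T+n)$.

By Lemma 10(b), the midpoint of every $\mathcal B_\sigma$ is accepted. For $y\in\mathcal B_\sigma$, call coordinate $i$ *tight* if $y_i$ is an endpoint of $I_{\sigma(i)}$. A tight coordinate has $t_i=0$. If $y$ is accepted, then parts (a) and (c) give
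$$\frac{nb}{8(b+1)^2}\le\Lambda\,\mathrm{OPT}\le\frac{\Lambda b}{b+1}\,\#\{i:i\text{ is not tight}\}.$$
So an accepted point of $\mathcal B_\sigma$ has at most $(1-\mu)n$ tight coordinates, where $\mu=\frac1{8\Lambda(b+1)}$.

In each $\mathcal B_\sigma$, choose an accepted point with as many tight coordinates as possible. Let $\mathcal L_\sigma$ be the affine subspace that fixes those coordinates at their values. At most $2^n(2n)^{(1-\mu)n}$ subspaces can arise. Hence some subspace $\mathcal L$ is chosen by
$$N\ge\frac{n!}{2^n(2n)^{(1-\mu)n}}$$
permutations.

For each of these permutations, $\mathcal B_\sigma\cap\mathcal L$ is a full-dimensional box in $\mathcal L$ that contains an accepted point. Every point on its relative boundary has an additional tight coordinate, and so is rejected. The boxes are pairwise disjoint. The accepted subset of $\mathcal L$ therefore has at least $N$ connected components.

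Restrict the tree to $\mathcal L$ by treating the fixed coordinates as constants. Since $\log N\ge\mu n\log n-O(n)$, Ben-Or's theorem gives $T=\Omega(n\log n)=\Omega(m\log m)$. $\square$
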